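\documentclass[preprint,aip,cha]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathbb P}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat\varepsilon}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calU}{{\mathcal U}}

\begin{document}

\title{Extinction of spiking in the McKean model with stochastic resetting to the equilibrium voltage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a McKean or FitzHugh--Nagumo oscillator with small timescale ratio $\eps$, whose fast variable is reset at Poisson rate $r$ to its value at the unique, unstable equilibrium. We ask how large $r$ must be for the oscillator to stop firing. Let $m$ be the growth rate of the fast instability. In the absence of diffusion we prove that there is a sharp threshold $r_c(\eps)$, with firing at a positive rate below it and only finitely many spikes above it, and that $r_c(\eps)\to m/2$ as $\eps\to0$. For $r<m/2$ we find the limiting non-equilibrium stationary state (NESS) of the slow variable and show that the firing rate is asymptotic to an explicit multiple of $\eps^{r/m}$. We then add Gaussian white noise of diffusivity $D$. As $D\to0$ at fixed $\eps$, the firing rate is $D^{\kappa/2+o(1)}$. For $m/2<r<m$ the exponent $\kappa$ tends to $2r/m-1$ as $\eps\to0$, whereas freezing the slow variable gives $r/m$. In the same range and order of limits, the rescaled slow variable has density proportional to $\e^{x^2/2}|D_{r/m}(ix)|^{-2}$, where $D_{r/m}$ is a parabolic cylinder function.
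\end{abstract}

\maketitle

\noindent{\bf A simple way to try to silence an oscillating neuron is to return its voltage, at random times, to the equilibrium value. The recovery variable is not reset, so it retains a record of each excursion and seeds the next one. Short excursions move it towards equilibrium, while rare long ones make it overshoot. We show that, for a large separation of timescales, the two effects balance when the resetting rate is half the growth rate of the voltage instability. Below this rate the firing sustains itself. Between one half and the whole of the growth rate it dies out, but sufficiently weak noise revives it far more effectively than an adiabatic approximation predicts. In both regimes the limiting stationary distribution of the recovery variable can be written down explicitly.}

\section{Introduction}

Stochastic resetting returns a system to a prescribed state at the times of a Poisson process, and typically produces a non-equilibrium stationary state (NESS) \cite{Evans11,Evans20}. If only some of the variables are reset, the others carry memory from one interval to the next and the usual renewal formulae are lost. Bressloff \cite{Bressloff25} treated this problem for the FitzHugh--Nagumo (FN) equations by freezing the slow variable $w$, computing the NESS of the fast variable $v$, and averaging. Swaby and Bressloff \cite{Swaby26} added diffusion, using the piecewise-linear McKean model \cite{McKean70} to express the frozen NESS in terms of parabolic cylinder functions. They found that $w$ settles at a fixed point $w^*$ of the averaged equation when $r=O(1)$, and that noisy oscillations reappear when $r=O(\eps)$.

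The main oscillatory example of Ref.~\onlinecite{Swaby26} (their Fig.~18) has a special feature: the reset voltage is the voltage of the unstable equilibrium. The rest state is therefore a solution of the model with resetting, and it makes sense to ask at what rate $r$ the oscillator actually stops firing. Averaging does not answer this. In that example $w^*=0$ by symmetry, and without diffusion the frozen fast variable stays at rest for every $r$.

In this paper we answer the question for a class of planar oscillators that contains the McKean and FN models, with $\eps$ small. Write $\alpha=r/m$, where $m$ is the slope of the fast nullcline at the equilibrium. Without diffusion there is a transition between permanent firing and almost sure extinction at a rate $r_c(\eps)$, and $r_c(\eps)\to m/2$ whatever the shape of the outer branches. There are three regimes.
\begin{enumerate}
\item For $\alpha<1/2$ and $D=0$, the slow variable stays at a distance of order $\eps$ from equilibrium and the firing rate is of order $\eps^{\alpha}$. We obtain the limit law and the prefactor as $\eps\to0$.
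\item For $1/2<\alpha<1$, firing must be maintained by noise. If $D\to0$ and then $\eps\to0$, the exponent of $D$ in the firing rate is $\alpha-1/2$, which is smaller than the adiabatic value $\alpha/2$. The slow variable has an explicit heavy-tailed law on the scale $\sqrt D$.
\item For $\alpha>1$, in the same order of limits, the slow variable is negligible on the scale $\sqrt D$ and the adiabatic exponent is recovered.
\end{enumerate}
We also obtain the firing exponent when the reset voltage is slightly mistuned.

Several of the ideas that we use are well established. A Lyapunov exponent is known to decide between extinction and persistence for diffusions \cite{Baxendale88} and for switched flows with a common equilibrium \cite{Benaim19}, and small powers of the distance to the invariant set are the standard test functions. The associated bursting is known as on--off intermittency or bubbling \cite{Platt93,Ashwin94}, and its power laws are those of Kesten's random affine recursions \cite{Kesten73,Goldie91}. In the resetting literature, power laws from interrupted exponential growth appear in Ref.~\onlinecite{Manrubia99}, Kesten variables in Ref.~\onlinecite{Gueneau23}, and a critical rate for suppressing chaos by full resetting in Ref.~\onlinecite{Aron25}. Our first limit process is a time-changed, infinite-activity version of the oscillating random walk \cite{Kemperman74}, whose invariant measure is known \cite{Borovkov81,Vysotsky24}. The denominator of our second limit law also occurs in Lamperti's generalized arcsine laws and their extensions \cite{Lamperti58,James08}. To our knowledge, the threshold $m/2$, the exponent $\alpha-1/2$ and the two limit theorems are new.

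The paper is organized as follows. In Sect.~\ref{sec:model} we define the model and analyze the linearized map from one reset to the next. Sect.~\ref{sec:D0} treats the non-diffusive case, first the threshold (Theorem~\ref{th1}) and then the active NESS (Theorem~\ref{th2}). The firing exponent with diffusion is derived in Sect.~\ref{sec:D} (Theorem~\ref{th3}) and the corresponding NESS in Sect.~\ref{sec:asym} (Theorem~\ref{th4}).

\section{The model with resetting to the equilibrium voltage}
\label{sec:model}

\subsection{Deterministic model}

We place the equilibrium at the origin and absorb the applied input into $f$, so that
\begin{equation}
\label{ode}
\frac{dv}{dt}=f(v)-w,\qquad \frac{dw}{dt}=\eps(v-\gamma w),\qquad f(v)=v\,k(v),
\end{equation}
with $\gamma>0$. The following hypotheses are in force throughout.
\begin{enumerate}
\item[(H1)] The function $k$ is locally Lipschitz and $\gamma k<1$. In particular, the origin is the only equilibrium.
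\item[(H2)] There are $v_-<0<v_+$ such that $k>0$ on $(v_-,v_+)$ and $k(v_\pm)=0$. We set $m=k(0)$.
\item[(H3)] There are $v_-<v_-'<0<v_+'<v_+$ such that $k$ is strictly increasing on $(-\infty,v_-']$ and strictly decreasing on $[v_+',\infty)$.
\end{enumerate}
We also fix firing thresholds $a_\pm$ with $v_-<a_-<0<a_+<v_+$.

In the McKean model we take $[a_-,a_+]$ to be the middle branch. If its slope is $m_0\in(0,1/\gamma)$ and the outer slopes are $m_\pm<0$, then $k=m_0$ on the middle branch and $k(v)=m_\pm+(m_0-m_\pm)a_\pm/v$ outside it. The hypotheses hold with $m=m_0$. In the FN model $k$ is a concave quadratic, and the hypotheses hold when the equilibrium is unique, nondegenerate and interior to the middle branch.

We assume $0<\eps\le\eps_0$, where $\eps_0$ is small enough that for all such $\eps$
\begin{equation}
\label{eps0}
(m+\eps\gamma)^2>4\eps,\qquad 8\eps\gamma^2\le1,\qquad k-2\eps\gamma>\gamma(k-\eps\gamma)^2\ \text{ on }[a_-,a_+].
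\end{equation}
For the values $m_0=1.14$ and $\gamma=0.5$ of Ref.~\onlinecite{Swaby26}, one may take $\eps_0=0.1$. The Jacobian at the origin then has real eigenvalues $0<\lambda_-<\lambda_+<m$, given by
\begin{equation}
\lambda_\pm=\tfrac12(m-\eps\gamma\pm\Delta),\qquad \Delta=\sqrt{(m+\eps\gamma)^2-4\eps}.
\end{equation}
The quadratic form $\Omega=w^2+\eps v^2-4\eps\gamma vw$ is positive definite, satisfies $\Omega\ge\eps v^2/2$, and evolves according to
\begin{equation}
\label{Omega}
\frac{d\Omega}{dt}=2\eps\left[\gamma w^2-2\gamma(k-\eps\gamma)vw+(k-2\eps\gamma)v^2\right].
\end{equation}
By (\ref{eps0}), $\Omega$ grows at least exponentially as long as $a_-\le v\le a_+$.

\subsection{Stochastic model}

As in Ref.~\onlinecite{Swaby26}, we consider
\begin{subequations}
\label{sde}
\begin{align}
dV&=[f(V)-W]\,dt+\sqrt{2D}\,dB+[v_r-V(t^-)]\,dN,\\
dW&=\eps(V-\gamma W)\,dt,
\end{align}
\end{subequations}
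where $B$ is a Brownian motion and $N$ is an independent Poisson process of rate $r$. Set
\begin{equation}
\alpha=r/m,\qquad \sigma=\sqrt D+|v_r|,
\end{equation}
and assume $\sigma\le1$. The origin is an absorbing state when $\sigma=0$.

The values $W_n$ of the slow variable at successive resets form a Markov chain. Given $W_0=w$, one obtains $W_1$ by running the system without resetting from $(v_r,w)$ for an independent exponential time $\tau$ of rate $r$. We write $\Pp_w$ and $\E_w$ for this experiment and $Pg(w)=\E_w\,g(W_1)$. Since the stationary time since the last reset is also exponential, an invariant probability $\pi$ of the chain is the $w$-marginal of a NESS of (\ref{sde}).

An inter-reset interval counts as one \emph{spike} if $V$ lies outside $[a_-,a_+]$ at some time during it. Denoting this event by $\calS$, we define the stationary firing rate
\begin{equation}
\label{nu}
\nu=r\int\Pp_w(\calS)\,\pi(dw).
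\end{equation}
Below, $C$ and $c$ are positive constants that may change from line to line, and $\pi(g)=\int g\,d\pi$.

We use the following standard fact. If $G,F\ge0$ are finite and $b$ is a constant, then
\begin{equation}
\label{foster}
PG\le G-F+b\quad\Longrightarrow\quad\pi(F)\le b
\end{equation}
for every invariant probability $\pi$. Indeed, $n^{-1}\sum_{j<n}P^j\min(F,L)\le\min(L,b+G/n)$. Integrate this, and let $n\to\infty$ and then $L\to\infty$.

Large excursions are controlled by $Q=\eps(v-v_r)^2+w^2$, which does not increase at a reset. If $\calL$ is the generator without resetting, then
\begin{equation}
\label{Q}
\calL Q=2\eps\left[(v-v_r)f(v)+v_rw-\gamma w^2+D\right]\le\eps(C-cQ),
\end{equation}
with constants independent of $\eps$ and $\sigma$. For $\sigma=0$ and $R$ large, every trajectory therefore enters $\{Q\le R^2\}$ and stays there. An orbit started at $(0,w)$ with $|w|\le R$ also has $v$ bounded uniformly in $\eps$, because $f(v)\to\mp\infty$ as $v\to\pm\infty$.

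Now fix $\eps$ and let $\sigma>0$. Since $(\partial_vQ)^2\le4\eps Q$, we have $\calL Q^n\le C_n-c_nQ^n$ for each integer $n\ge1$, so all moments are bounded in time. Similarly, $G=\e^{\theta Q/\sigma^2}$ satisfies $\calL G\le-G+\e^{C/\sigma^2}$ for a small fixed $\theta>0$. The chain is Feller, so it has an invariant probability. By (\ref{foster}), every such probability satisfies
\begin{equation}
\label{tail}
\pi(|w|>R)\le C\e^{-1/\sigma^2}
\end{equation}
for $R$ large enough. Our statements for $\sigma>0$ hold for any choice of $\pi$.

\begin{lemma}
\label{lem1}
(a) Fix $\eps$ and $0<\delta<R$. There is $c>0$ such that $\Pp_w(\calS)\ge c$ and $\Pp_w(|W_1|\le\delta/2)\ge c$ for $\delta\le|w|\le R$ and all small $\sigma\ge0$. If $\sigma=0$, the law of $W_1$ also dominates $c$ times Lebesgue measure on $(-c,c)$.

(b) If $\sigma=0$, then $\Pp_w(|W_1|\le y|w|)\le C\eps^{-3/2}y$ for $0<|w|\le R$ and $y>0$, with $C$ independent of $\eps$.
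\end{lemma}

\begin{proof}
Consider the orbit of (\ref{ode}) from $(0,w)$. It is bounded, so by (\ref{Omega}) it leaves the strip $a_-\le v\le a_+$. Outside the strip $\Omega\ge c\eps$, and hence $\Omega(t)\ge\min(w^2,c\eps)$ for all $t$. By the Poincar\'e--Bendixson theorem the orbit approaches a cycle, which surrounds the origin. Thus $w(t)$ sweeps through a neighborhood of zero at bounded speed. Part (a) follows by compactness and continuous dependence on the initial point and on the path $\sqrt{2D}B$.

For (b), the polar angle $\varphi$ of $(v,w)$ satisfies
\[
\varphi'=\eps\cos^2\varphi-(k(v)+\eps\gamma)\sin\varphi\cos\varphi+\sin^2\varphi.
\]
Hence $|\varphi'|\le C$, and $\varphi'\ge\eps/2$ when $|\sin\varphi|\le c\eps$. Each window around a multiple of $\pi$ is crossed at most once, and boundedly many windows are met per unit time. In any unit time interval, the time spent in $\{|\sin\varphi|\le y\}$ is therefore at most $Cy/\eps$. The distance to the origin is at least $c\sqrt\Omega\ge c\sqrt\eps|w|$, and (b) follows.
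\end{proof}

\subsection{The linearized reset map}

Replacing $f(v)$ by $mv$ gives
\begin{equation}
\label{lin}
W_1^{\rm lin}=\Phi(\tau)w+\Psi(\tau)v_r+\sqrt{2D}\int_0^\tau\Psi(\tau-t)\,dB(t),
\end{equation}
where
\begin{equation}
\Phi(t)=\frac{\e^{\lambda_-t}-q\e^{\lambda_+t}}{1-q},\qquad
\Psi(t)=\frac{\eps}{\Delta}\left(\e^{\lambda_+t}-\e^{\lambda_-t}\right),\qquad
q=\frac{\eps}{(\lambda_++\eps\gamma)^2}\in(0,1).
\end{equation}
Since $\Phi'(0)=-\eps\gamma$, we have $\Phi'<0$ on $[0,\infty)$, and $\Phi$ decreases from $1$ to $-\infty$. Let $t_0$ be the time at which $\Phi=-1$. An interval shorter than $t_0$ contracts the slow variable, and a longer one amplifies it. Define
\begin{equation}
\Lambda=\E\log|\Phi(\tau)|,\qquad M(s)=\E|\Phi(\tau)|^s,\qquad \kappa(r,\eps)=\sup\{s\ge0:M(s)\le1\}.
\end{equation}
The function $M$ is finite and strictly convex on $(-1,r/\lambda_+)$ and diverges at $r/\lambda_+$, with $M(0)=1$ and $M'(0)=\Lambda$. Hence $\kappa>0$ if and only if $\Lambda<0$. Moreover $\kappa<r/\lambda_+$, $M<1$ on $(0,\kappa)$, and $M>1$ on $(\kappa,\infty)$.

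\begin{lemma}
\label{lem2}
Fix $\eps$ and $r$, and put $\ell=|w|+\sigma$. Then $(W_1-W_1^{\rm lin})/\ell\to0$ in probability as $\ell\to0$. For $0<p<r/\lambda_+$, any neighborhood ${\mathcal O}$ of the origin and $\ell\le1$,
\begin{equation}
\label{mom}
\E_w|W_1|^p+\Pp_w\big((V,W)\text{ leaves }{\mathcal O}\text{ before }\tau\big)\le C\ell^p.
\end{equation}
\end{lemma}

\begin{proof}
The pair $(V,W)/\ell$ solves an equation with additive noise in which $f(v)$ is replaced by $vk(\ell v)$. This converges to $mv$ locally uniformly, so Gronwall's inequality gives the first claim.

Choose a Euclidean norm in which the eigenvectors of the Jacobian are orthonormal, and take $\lambda\in(\lambda_+,r/p)$. For $K$ large, $G=(\|(v,w)\|^2+K\sigma^2)^{p/2}$ satisfies $\calL G\le p\lambda G$ on a small ball inside ${\mathcal O}$, since the second-order term is at most $CG/K$. Let $t_{\rm ex}$ be the exit time from the ball. Then $\e^{-p\lambda t}G$, stopped at $t_{\rm ex}$, is a supermartingale. As $p\lambda<r$, this gives
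\[
\E_w[|W_1|^p;\tau<t_{\rm ex}]\le C\ell^p,\qquad \Pp_w(t_{\rm ex}\le\tau)=\E_w\,\e^{-rt_{\rm ex}}\le C\ell^p.
\]
Conditionally on $t_{\rm ex}\le\tau$, the $p$th moment of $W_1$ is bounded, by the strong Markov property and the moment bounds for $Q$.
\end{proof}

For small $\eps$ the natural measure of the length of an interval is
\begin{equation}
\xi=\frac{\eps}{m^2}\e^{m\tau}.
\end{equation}
Its law is the restriction to $\xi>\eps/m^2$ of $\he\,\mu$, where
\begin{equation}
\label{mu}
\he=(\eps/m^2)^\alpha,\qquad \mu(d\xi)=\alpha\,\xi^{-1-\alpha}d\xi.
\end{equation}
We have $\lambda_+=m+O(\eps)$, $\lambda_-=\eps(1-\gamma m)/m+O(\eps^2)$ and $q=\eps/m^2+O(\eps^2)$. Therefore
\begin{equation}
\label{Phixi}
0\le1-\Phi(\tau)\le C\xi,\qquad \Phi(\tau)\to1-\xi\quad\text{as $\eps\to0$ with $\xi$ fixed}.
\end{equation}
For $\alpha<1$ and $-1<s<\alpha$, splitting the following integral at $\xi=1$ gives the sum of beta functions $\alpha{\rm B}(-\alpha,1+s)+\alpha{\rm B}(1+s,\alpha-s)$. By the reflection formula,
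\begin{equation}
\label{I}
I(s):=\int_0^\infty\left(|1-\xi|^s-1\right)\mu(d\xi)
=\frac{\Gamma(1+s)\Gamma(\alpha-s)}{\Gamma(\alpha)}\left[1-\frac{\sin\pi(\alpha-s)}{\sin\pi\alpha}\right].
\end{equation}
This strictly convex function vanishes at $s=0$ and $s=2\alpha-1$, and $I'(0)=\pi\cot\pi\alpha$. The two roots cross at $\alpha=1/2$, which is the origin of the threshold.

\begin{lemma}
\label{lem3}
(a) For each $\eps\le\eps_0$ there is $r_c(\eps)\in(0,\infty)$ such that $\Lambda>0$ for $r<r_c$ and $\Lambda<0$ for $r>r_c$. As $\eps\to0$,
\begin{equation}
\label{rc}
r_c(\eps)=\frac m2+\frac{2(2-\gamma m)}{\pi^2}\sqrt\eps+o(\sqrt\eps).
\end{equation}
(b) Fix $r$ and $0<s<\alpha$, and let $\eps\to0$. If $\alpha<1$ then $M(s)-1=\he\,[I(s)+o(1)]$. If $\alpha>1$ then $1-M(s)\ge c\eps$.

(c) For fixed $r$,
\begin{equation}
\label{kappa}
\lim_{\eps\to0}\kappa(r,\eps)=
\begin{cases}
0,&\alpha\le1/2,\\
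2\alpha-1,&1/2\le\alpha\le1,\\
\alpha,&\alpha\ge1.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
(a) The function $\log|\Phi(t)|$ has the sign of $t-t_0$. Hence
\[
r^{-1}\e^{rt_0}\Lambda=\int_0^\infty\e^{-r(t-t_0)}\log|\Phi(t)|\,dt
\]
decreases strictly from $+\infty$ to $-\infty$ as $r$ increases. Put $\beta=r/\Delta$ and suppose $\beta<1$. The variable $y=q\e^{\Delta\tau}$ has density $q^\beta\beta y^{-1-\beta}$ on $(q,\infty)$. Write $\E\log|1-y|$ as an integral over $(0,\infty)$ minus one over $(0,q)$. The first is given by the formula for $I'(0)$, and the second by expanding the logarithm. This yields
\begin{equation}
\label{Lambda}
\Lambda=\frac{\lambda_-}{r}+\pi q^\beta\cot\pi\beta+\sum_{n\ge1}\frac{q^n}{n-\beta}.
\end{equation}
This is positive for $\beta\le1/2$, and negative for fixed $\beta\in(1/2,1)$ and small $\eps$. The zero is thus at $\beta=1/2+\eta$, where $\eta\to0^+$ and
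\[
\pi q^{1/2+\eta}\tan\pi\eta=\frac{2\eps}{m^2}(2-\gamma m)(1+o(1)).
\]
It follows first that $\eta=O(\eps^{1/4})$, then that $q^\eta\to1$, and finally that (\ref{rc}) holds.

(b) For $\alpha<1$, use (\ref{mu}), (\ref{Phixi}) and dominated convergence, with the bound $||\Phi|^s-1|\le C\min(\xi,\xi^s)$. For $\alpha>1$, the quantity $\eps^{-1}(1-|\Phi(t)|^s)$ converges for each $t>0$ to
\[
s\left[(\e^{mt}-1-mt)/m^2+\gamma t\right]>0.
\]
It is bounded in modulus by $C\e^{\max(s,1)mt}$, which is integrable against $\e^{-rt}$.

(c) For $\alpha\ne1$ this follows from (b), the sign of $I$, and $\kappa<r/\lambda_+$. The argument in (a), applied to $|\Phi|^s-1$, shows that $\kappa$ is nondecreasing in $r$. This settles $\alpha=1$.
\end{proof}

\section{The non-diffusive case ($D=0$)}
\label{sec:D0}

\subsection{Threshold for extinction}

\begin{theorem}
\label{th1}
Assume (H1)--(H3), $\eps\le\eps_0$, $D=0$ and $v_r=0$. Let $r_c(\eps)$ be the rate of Lemma~\ref{lem3}, which satisfies (\ref{rc}).

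(a) If $r>r_c$, then from any initial state there are almost surely only finitely many spikes, and $(V(t),W(t))\to(0,0)$.

(b) If $r<r_c$, the chain has a unique invariant probability $\pi_\eps$ on $\R\setminus\{0\}$. From any initial state other than the origin, the law of $W_n$ converges to $\pi_\eps$, and the number of spikes per unit time converges almost surely to the corresponding rate $\nu>0$.
\end{theorem}

\begin{proof}
(a) We allow a small $\sigma\ge0$ in the first step, for use in Sect.~\ref{sec:D}. Take $0<s<\kappa$. Lemma~\ref{lem2}, with some $p>s$, gives $\E_w|W_1-W_1^{\rm lin}|^s=o(\ell^s)$. The last two terms of (\ref{lin}) have $s$th moment $O(\sigma^s)$. Since $M(s)<1$ and $|x+y|^s\le(1+\eta)|x|^s+C_\eta|y|^s$ for any $\eta>0$, there is $\delta>0$ such that
\[
\E_w|W_1|^s\le(1-c)|w|^s+C\sigma^s,\qquad|w|\le\delta.
\]
Let $g(w)=\min(|w|,\delta)^s$. For $\delta\le|w|\le R$, Lemma~\ref{lem1}(a) gives $Pg\le(1-c)\delta^s$. Hence
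\begin{equation}
\label{drift}
Pg\le(1-c)g+C\sigma^s\quad\text{on }[-R,R].
\end{equation}
Now let $\sigma=0$. Once the chain is in $[-R,R]$ it stays there, and $\E g(W_n)$ decays geometrically. By (\ref{mom}), the probabilities of leaving a given neighborhood of the origin in successive intervals are summable. The Borel--Cantelli lemma proves (a).

(b) Zeros of $w(t)$ along a nontrivial orbit are isolated, so almost surely the chain never hits $0$. Since $\Lambda>0$, there is $s\in(0,1)$ with $M(-s)<1$. As $w\to0$ we have $W_1/w\to\Phi(\tau)$, and $|W_1/w|^{-s}$ is uniformly integrable by Lemma~\ref{lem1}(b). Thus $G=|w|^{-s}$ satisfies $PG\le(1-c)G+C$ on $[-R,R]\setminus\{0\}$. Lemma~\ref{lem1}(a) gives a one-step minorization on every sublevel set of $G$. By Harris' theorem \cite{Meyn09,Hairer11}, these two conditions imply uniqueness of the invariant probability, convergence to it, and the law of large numbers from every starting point. The spike indicators differ from $\Pp_{W_n}(\calS)$ by bounded martingale differences, so the spike frequency converges to (\ref{nu}). It is positive by Lemma~\ref{lem1}(a).
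\end{proof}

For the oscillatory example of Ref.~\onlinecite{Swaby26}, with $m=1.14$, $\gamma=0.5$ and $\eps=0.1$, the zero of (\ref{Lambda}) is $r_c\approx0.644$. The two terms of (\ref{rc}) give $0.66$.

\subsection{NESS of the active phase}

The limit of $\pi_\eps$ depends on the shape of a spike. Let $h:\R\to(v_-,v_+)$ be the increasing bijection defined by
\begin{equation}
h^{-1}(v)=v\exp\int_0^v\left(\frac{m}{k(y)}-1\right)\frac{dy}{y}.
\end{equation}
Then $mzh'(z)=f(h(z))$, so $h(\pm\e^{mt})$ are the two orbits of $v'=f(v)$ that leave the origin. We have $h(z)=z+O(z^2)$ near zero. On the whole line, $h'=1+O(|h|)$, and $|h(z)|$ lies between two positive multiples of $\min(1,|z|)$. Define
\begin{equation}
Y(z)=\frac1m\int_0^z\frac{h(y)}{y}\,dy,\qquad Z=Y^{-1},\qquad z_\pm=h^{-1}(a_\pm),\qquad n_\pm(y)=|Z(\pm y)|^{-\alpha}\quad(y>0).
\end{equation}
Thus $Y(z)$ is the signed area under a spike up to the time at which it reaches the voltage $h(z)$. Near zero $Z(u)\sim mu$, and $|Z|$ grows exponentially at infinity.

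\begin{theorem}
\label{th2}
Assume (H1)--(H3), $D=0$ and $v_r=0$, and fix $r<m/2$. As $\eps\to0$, the law of $W/\eps$ under $\pi_\eps$ converges weakly to the law with density
\begin{equation}
\label{pact}
p^*(u)=\frac{1}{\calN\,|uZ(u)|^{\alpha}},\qquad\calN=\int_\R\frac{du}{|uZ(u)|^{\alpha}}.
\end{equation}
The firing rate satisfies
\begin{equation}
\label{nuact}
\nu\sim\frac{r}{\calN}\left(\frac\eps m\right)^{\alpha}\left[\frac{1}{|z_+|^{\alpha}}\int_0^\infty n_-(y)\,dy+\frac{1}{|z_-|^{\alpha}}\int_0^\infty n_+(y)\,dy\right].
\end{equation}
\end{theorem}

For the McKean model $z_\pm=a_\pm$, and $p^*(u)$ is exactly proportional to $|u|^{-2\alpha}$ for $a_-\le mu\le a_+$. In general $\calN\sim2m^{-\alpha}/(1-2\alpha)$ as $\alpha\uparrow1/2$, so the prefactor in (\ref{nuact}) vanishes linearly at the threshold.

The proof occupies the next three subsections, in which constants are independent of $\eps$. We write $u=w/\eps$, $U(t)=w(t)/\eps$, $U_1=W_1/\eps$ and $T=(\log\eps)^2$, and we regard $P$ and $\pi_\eps$ as acting on functions of $u$.

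\subsection{A single excursion}

\begin{lemma}
\label{lem4}
Let $z(t)=-w(\e^{mt}-1)/m$ and $\xi=\eps\e^{mt}/m^2$. As $\eps\to0$, uniformly for $0<|w|\le T^{-2}$ and $0<t\le T$, the orbit from $(0,w)$ satisfies
\begin{gather}
v(t)=(1+o(1))\,h(z(t)),\label{ex1}\\
U(t)-u=(1+o(1))\,Y(-mu\xi)+O(\eps T|u|),\label{ex2}\\
|U(t)-u|\le C\log(1+|u|\xi),\qquad-{\rm sgn}(u)\,U'(t)\ge c\min(1,|u|\xi).\label{ex3}
\end{gather}
\end{lemma}

\begin{proof}
Take $w=-x<0$, the other sign being analogous. The function $\psi=h(z(t))$ is increasing and satisfies $\psi\ge cxt$ and
\[
\psi'=f(\psi)+xh'(z)=f(\psi)+x+O(x\psi).
\]
Let $y=\log(v/\psi)$, so that $y(0^+)=0$. Choose $\eta>0$ such that $\bar v=\e^\eta v_+'<v_+$. As long as $|y|\le\eta$,
\[
|w(t)-w|\le\eps\gamma xt+\eps\int_0^tv\le C\eps T\psi(t),
\]
and therefore
\[
y'=[k(v)-k(\psi)]+x\left(v^{-1}-\psi^{-1}\right)+O(\eps T+x).
\]
The second term has the sign opposite to $y$. By (H3) so has the first when $\psi\ge\bar v$, and otherwise the first is $O(\psi|y|)$. Since $z'\ge mz$, the integral of $\psi$ over the times at which $\psi<\bar v$ is bounded. Gronwall's inequality gives $|y|\le C(\eps T^2+xT)=O(1/T)$. The condition $|y|\le\eta$ thus persists up to time $T$, which proves (\ref{ex1}).

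It follows that $U'=(1+o(1))(\psi+\gamma x)$. As $z+x/m=m|u|\xi$, this gives the second bound in (\ref{ex3}). Moreover,
\[
\int_0^t\psi=\int_0^{z(t)}\frac{h(y)\,dy}{my+x}
\]
lies between $Y(z(t))-Cxt$ and $Y(z(t))$. Since $Y'$ is bounded, (\ref{ex2}) follows. The first bound in (\ref{ex3}) follows from $Y(z)\le C\log(1+z)$ and $xt\le C\min(1,|u|\xi)$.
\end{proof}

\subsection{Tightness of the rescaled slow variable}

\begin{lemma}
\label{lem5}
If $0<s<1-2\alpha$, then $\pi_\eps(|u|^{-s}+|u|)\le C$ for small $\eps$.
\end{lemma}

\begin{proof}
Let $G=G_1+G_2$, with $G_1=\max(|u|^{-s},1)$ and $G_2=u^2$. By (\ref{foster}) it suffices to show that
\begin{equation}
\label{tight}
PG-G\le\he\left[C-c\left(|u|^{-s}+|u|\right)\right].
\end{equation}
The probability of $\{\tau>T\}$ is smaller than any power of $\eps$. By H\"older's inequality, Lemma~\ref{lem1}(b) and $|U_1|\le R/\eps$, this event contributes only $o(\he)G_1(u)$. We therefore restrict all expectations to $\tau\le T$. Note that the density of $\tau$ equals $r\he\,\xi^{-\alpha}$. Put $\bar u=1/(\eps T^2)$.

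\emph{The term $G_1$ for $|u|\le2$.} Let $J=1-U_1/u$. By (\ref{ex3}), $J$ increases with $\tau$ and $0\le J\le C\xi$. If $J\ge1/2$ then $\xi\ge c$, so the density of $\tau$ is at most $C\he$ and $dJ/d\tau\ge c$. Hence
\begin{equation}
\label{small}
\Pp_w(|1-J|\le y)\le C\he\,y,\qquad y\le1/2.
\end{equation}
We have $G_1(U_1)/G_1(u)\le\max(|1-J|^{-s},1)$, which is at most $1+C\min(1,\xi)$ when $J\le1/2$. Together with (\ref{small}), this gives $PG_1-G_1\le C\he\,G_1$.

For $|u|\le1$ the ratio equals $\max(|1-J|^{-s},|u|^s)$. By (\ref{ex2}), $J\to\xi$ as $(\eps,u)\to(0,0)$ with $\xi$ fixed. The preceding bounds provide uniform integrability, so
\[
\frac{PG_1-G_1}{\he\,G_1}\longrightarrow I(-s)<0.
\]
There is thus $u_0>0$ such that $PG_1-G_1\le-c\he|u|^{-s}$ for $|u|\le u_0$ and small $\eps$.

\emph{The term $G_1$ for $2\le|u|\le\bar u$.} By (\ref{ex3}), $|U_1|\le1$ forces $|u|\xi\ge c$. At such times $|U'|\ge c$ and the density of $\tau$ is at most $C\he|u|^\alpha$. Hence $\Pp_w(|U_1|\le y)\le C\he|u|^\alpha y$ for $y\le1$, and $PG_1-G_1\le C\he|u|^\alpha$.

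\emph{The term $G_2$ for $|u|\le\bar u$.} With $A=|U_1-u|$ we have $U_1^2-u^2=A^2-2|u|A$. By (\ref{ex3}) and scaling, $\E A^2\le C\he|u|^\alpha$. If $|u|\ge1$, the event $1\le|u|\xi\le2$ has probability $c\he|u|^\alpha$, and on it $A\ge c$ by (\ref{ex2}). Therefore
\[
PG_2-G_2\le\he\left(C|u|^\alpha-c|u|^{1+\alpha}{\bf 1}_{\{|u|\ge1\}}\right).
\]

\emph{The range $|u|>\bar u$.} Here $|U(t)-u|\le CT=o(|u|)$ for $t\le T$. Thus $G_1$ does not change and $w(t)$ keeps its sign, so $v(t)$ has the opposite sign. Consequently $|U(t)|\le\e^{-\eps\gamma t}|u|$, and $PG-G\le-c\eps u^2\le-c|u|/T^2\le-\he|u|$.

Adding these estimates gives (\ref{tight}).
\end{proof}

\subsection{Identification of the limit}

By Lemma~\ref{lem5}, the laws $\pi_\eps$ are tight on $\R\setminus\{0\}$ and $|u|^\alpha$ is uniformly integrable. Let $\pi_0$ be a limit point. Take $g\in C^1(\R)$ such that $g'$ has compact support in $\R\setminus\{0\}$. For $|u|\le\bar u$ and $\tau\le T$ we have $|g(U_1)-g(u)|\le C\min(1,|u|\xi)$, and for $|u|>\bar u$ and $\tau\le T$ the difference vanishes. Hence $(Pg-g)/\he$ is bounded by $C(1+|u|^\alpha)$. By (\ref{ex2}) it converges, locally uniformly on $\R\setminus\{0\}$, to
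\begin{equation}
{\mathcal A}g(u)=\int_0^\infty\left[g(u+Y(-mu\xi))-g(u)\right]\mu(d\xi)
=\pm(m|u|)^\alpha\int_0^\infty g'(u\pm y)\,n_\pm(y)\,dy,
\end{equation}
where the upper signs apply for $u<0$. It follows that $\pi_0({\mathcal A}g)=0$.

Let $\rho_\pm$ be the images under $u\mapsto|u|$ of the restrictions of $|u|^\alpha\pi_0(du)$ to $\pm u>0$. By Fubini's theorem we obtain a balance of fluxes through the level $\pm x$, for almost every $x>0$:
\begin{equation}
\label{flux}
\int_{u>x}n_\mp(u-x)\,\rho_\pm(du)=\int_{u>0}n_\pm(x+u)\,\rho_\mp(du).
\end{equation}
The pair $\rho_\pm(du)=n_\pm(u)\,du$ solves (\ref{flux}), as the substitution $u\to x+u$ shows. This is the analog of the invariant measure of the oscillating random walk \cite{Borovkov81,Vysotsky24}. To prove uniqueness up to a constant factor we pass to the overshoots at crossings of zero, as in Ref.~\onlinecite{Vysotsky24}.

The right-hand side of (\ref{flux}) equals $\int_x^\infty e_\pm$, where
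\begin{equation}
\label{entr}
e_\pm(x)=\int|n_\pm'(x+u)|\,\rho_\mp(du).
\end{equation}
These functions are integrable on $(0,\infty)$, because $u^\alpha n_\pm(u)$ is bounded. Each $n_\pm$ is the tail of the L\'evy measure of a driftless subordinator. The potential measure $\calU_\pm$ of this subordinator satisfies $\calU_\pm*n_\pm=1$ almost everywhere \cite{Bertoin96}, since the Laplace transforms of the two factors multiply to that of the constant $1$. Replace $x$ by $x+y$ in (\ref{flux}) and integrate against $\calU_\mp(dy)$. The left-hand side becomes $\rho_\pm(x,\infty)$, so
\begin{equation}
\label{green}
\rho_\pm(du)=\left[\int e_\pm(u+y)\,\calU_\mp(dy)\right]du.
\end{equation}
Substituting into (\ref{entr}) gives
\[
e_\mp(x)=\int_0^\infty e_\pm(z)K_\mp(z,x)\,dz,\qquad K_\mp(z,x)=\int_{[0,z)}|n_\mp'(x+z-y)|\,\calU_\mp(dy).
\]
The kernels are strictly positive because $n_\pm'<0$, and $\int K_\mp(z,x)\,dx=1$ for almost every $z$. Thus $e_+$ is a fixed point of a strictly positive Markov kernel. Such a kernel strictly decreases the $L^1$ norm of any function that takes both signs, so it has at most one fixed density of given mass. Hence $e_+$, and with it $e_-$ and $\rho_\pm$, are determined up to one factor.

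Since $\alpha<1/2$, (\ref{pact}) is a probability density. It satisfies (\ref{flux}), so it is the density of $\pi_0$.

Finally, by (\ref{ex1}) an excursion from $u<0$ becomes a spike when $z(t)$ reaches $z_+(1+o(1))$. Hence $\Pp_w(\calS)/\he\to(m|u|/z_+)^\alpha$ locally uniformly on $u<0$, and likewise with $|z_-|$ on $u>0$. The ratio is at most $C(1+|u|^\alpha)$ for $|u|\le\bar u$, while Lemma~\ref{lem5} gives $\pi_\eps(|u|>\bar u)\le C\eps T^2=o(\he)$. Passing to the limit in (\ref{nu}) gives (\ref{nuact}) and completes the proof of Theorem~\ref{th2}.\qed

\section{The diffusive case ($D>0$)}
\label{sec:D}

With diffusion the origin is no longer absorbing. For comparison, consider first the adiabatic approximation for the symmetric McKean model, with $a_\pm=\pm a$, $v_r=0$ and $w$ frozen at $w^*=0$. The probability of reaching $\pm a$ before the next reset is $1/y(a)$, where $y$ is the even solution of $Dy''+mvy'=ry$ with $y(0)=1$. This gives
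\begin{equation}
\label{ad}
\nu_{\rm ad}=\frac{r}{{}_1F_1(-\alpha/2;1/2;-ma^2/2D)}\sim CD^{\alpha/2},\qquad D\to0.
\end{equation}
The next result gives the true exponent. It also covers a mistuned reset voltage, with or without diffusion.

\begin{theorem}
\label{th3}
Assume (H1)--(H3), and fix $\eps\le\eps_0$ and $r>0$. As $\sigma=\sqrt D+|v_r|\to0^+$, the firing rate in any NESS satisfies
\begin{equation}
\frac{\log\nu}{\log\sigma}\longrightarrow\kappa(r,\eps).
\end{equation}
The exponent is positive exactly when $r>r_c(\eps)$, and its limit as $\eps\to0$ is given by (\ref{kappa}).
\end{theorem}

\begin{proof}
The last sentence follows from Lemma~\ref{lem3}.

\emph{Upper bound.} If $\kappa=0$ we use $\nu\le r$. Otherwise let $0<s<\kappa$ and take $g$ as in (\ref{drift}). Since $g$ is bounded, integrating (\ref{drift}) and using (\ref{tail}) gives $\pi(g)\le C\sigma^s$. By (\ref{mom}), $\Pp_w(\calS)\le C(g(w)+\sigma^s)$ for all $w$. Hence $\nu\le C\sigma^s$.

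\emph{Lower bound.} Let $s>\kappa$. Since $M(s)>1$, there are $L>1$ and $\eta>0$ with $\E\min(|\Phi(\tau)|,L)^s>1+2\eta$. By Lemma~\ref{lem2}, $W_1/w\to\Phi(\tau)$ in probability as $w\to0$ and $\sigma/|w|\to0$. We can therefore choose $\delta\in(0,R)$ and $K\ge1$ such that
\begin{equation}
\label{expand}
\E_w\min(|W_1|,L|w|)^s\ge(1+\eta)|w|^s,\qquad K\sigma\le|w|\le\delta.
\end{equation}

For $|w|\le K\sigma$, the triple $(w,v_r,\sqrt D)/\sigma$ ranges over a compact set. At each point of this set $W_1^{\rm lin}/\sigma$ is an unbounded random variable. This is clear if $D>0$. If $D=0$, then $v_r\ne0$ and $\Phi w+\Psi v_r$ is a nonzero combination of two growing exponentials. Compactness and Lemma~\ref{lem2} give, for small $\sigma$,
\begin{equation}
\label{kick}
\Pp_w(|W_1|\ge2K\sigma)\ge c,\qquad|w|\le K\sigma.
\end{equation}

Now set $\tilde g(w)=\max\{0,\min(|w|,L\delta)^s-(K\sigma)^s\}$. By (\ref{expand}) and (\ref{kick}), $P\tilde g-\tilde g\ge c\sigma^s$ for $|w|\le\delta$, while $P\tilde g-\tilde g\ge-C$ everywhere. Since $\pi(P\tilde g-\tilde g)=0$, we obtain $\pi(|w|>\delta)\ge c\sigma^s$. Eq.~(\ref{tail}) and Lemma~\ref{lem1}(a) then give $\nu\ge c\sigma^s$.
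\end{proof}

For example, take $r=3m/4$, $v_r=0$ and small $\eps$. The exponent of $D$ in the firing rate is then close to $1/4$, whereas (\ref{ad}) gives $3/8$.

\section{Asymptotic analysis of the NESS for weak diffusion}
\label{sec:asym}

The discrepancy with (\ref{ad}) indicates that the slow variable cannot be treated as frozen when $\alpha<1$. We now determine its distribution.

\begin{theorem}
\label{th4}
Assume (H1)--(H3), $\eps\le\eps_0$, $v_r=0$ and $r>r_c(\eps)$. In any NESS, $W/\sqrt{mD}$ converges in law as $D\to0$ to a random variable $X_\eps$. Now fix $r$ and let $\eps\to0$.

(a) If $m/2<r<m$, then $X_\eps$ converges in law to the distribution with density
\begin{equation}
\label{pnoise}
p(x)=\frac1{\calN_\alpha}\frac{\e^{x^2/2}}{|D_\alpha(ix)|^2},
\end{equation}
where $D_\alpha$ is the parabolic cylinder function and $\calN_\alpha$ is a normalization constant.

(b) If $r>m$, then $X_\eps\to0$ in probability.
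\end{theorem}

The density (\ref{pnoise}) depends on the model only through $\alpha$. Its tails are of order $|x|^{-2\alpha}$, which is the power found in (\ref{pact}) at the origin. At $\alpha=1/2$, one density ceases to be integrable at zero and the other at infinity.

\subsection{Reduction to a linear recursion}

Let $\zeta$ denote an independent standard Gaussian variable. In the variable $x=w/\sqrt{mD}$, Eq.~(\ref{lin}) becomes
\begin{equation}
\label{rec}
x\longmapsto\Phi(\tau)x+\Sigma(\tau)\zeta,\qquad\Sigma(t)^2=\frac2m\int_0^t\Psi^2.
\end{equation}
The bound $\pi(g)\le C\sigma^s$ of Sect.~\ref{sec:D} shows that $W/\sqrt{mD}$ is tight. By Lemma~\ref{lem2}, every limit point is invariant for (\ref{rec}). Since $\Lambda<0$, iteration shows that the only invariant law is that of
\[
X_\eps=\sum_{n\ge1}\Phi(\tau_1)\cdots\Phi(\tau_{n-1})\,\Sigma(\tau_n)\,\zeta_n,
\]
where the $(\tau_n,\zeta_n)$ are independent copies of $(\tau,\zeta)$. Given the times $\tau_n$ this variable is Gaussian. Subadditivity of $y\mapsto y^{s/2}$ therefore gives
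\begin{equation}
\label{Xmom}
\E|X_\eps|^s\le\frac{C\,\E\Sigma(\tau)^s}{1-M(s)},\qquad0<s<\min(\kappa,2).
\end{equation}
From the formula for $\Psi$,
\begin{equation}
\label{Sigxi}
\Sigma(\tau)\le C\xi,\qquad\Sigma(\tau)\to\xi\quad\text{as $\eps\to0$ with $\xi$ fixed}.
\end{equation}
If $\alpha>1$, take $1<s<\min(\alpha,2)$. Then $\E\Sigma(\tau)^s\le C\eps^s$, and Lemma~\ref{lem3}(b) gives $\E|X_\eps|^s\le C\eps^{s-1}$. This proves (b).

\subsection{Solution of the limiting equation}

From now on $1/2<\alpha<1$. By (\ref{Phixi}) and (\ref{Sigxi}), the limiting dynamics consists of jumps $x\mapsto x+\xi(\zeta-x)$ with intensity $\mu(d\xi)$. Its action on characteristic functions is
\begin{equation}
\calB\phi(\omega)=\int_0^\infty\left[\phi((1-\xi)\omega)\,\e^{-\xi^2\omega^2/2}-\phi(\omega)\right]\mu(d\xi).
\end{equation}
We show that $\chi(\omega)=\int\e^{i\omega x}p(x)\,dx$ satisfies $\calB\chi=0$.

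For ${\rm Im}\,x\ge0$ define, with the principal branch,
\begin{equation}
H(x)=\E\left[(i(\zeta-x))^\alpha\right]=\e^{-x^2/4}D_\alpha(-ix).
\end{equation}
The second equality is the standard representation $D_\alpha(z)=\e^{-z^2/4}\,\E(z+i\zeta)^\alpha$, valid for ${\rm Re}\,z\ge0$ (Ref.~\onlinecite{DLMF}, Sect.~12.5). Thus $p=1/(\calN_\alpha|H|^2)$. The function $H$ is analytic in the upper half-plane and continuous on its closure, where
\begin{equation}
\label{ReH}
{\rm Re}\,H(x)\ge\cos(\pi\alpha/2)\,\E|\zeta-x|^\alpha\ge c(1+|x|)^\alpha.
\end{equation}
On the real line $|H'(x)|\le C(1+|x|)^{\alpha-1}$. Hence $p$ is even, $p'$ is integrable, and $p+|xp'|\le C(1+|x|)^{-2\alpha}$.

Because $p$ has no moment of order $\alpha$, we introduce $p_L(x)=p(x)/(1-ix/L)$ and its Fourier transform $\chi_L$. Integration by parts gives $\omega\chi_L'(\omega)=-\int\e^{i\omega x}(xp_L)'\,dx$. As $L\to\infty$, we have $p_L\to p$ and $(xp_L)'\to(xp)'$ in $L^1$. Hence $\chi$ is $C^1$ away from zero, and $\chi_L\to\chi$ and $\omega\chi_L'\to\omega\chi'$ uniformly. It follows that $\calB\chi_L(\omega)\to\calB\chi(\omega)$. Using $\int(xp)'\,dx=0$, we also obtain, for any $0<s'<2\alpha-1$,
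\begin{equation}
\label{chi}
|\chi(\omega)-1|+|\omega\chi'(\omega)|\le C\min(1,|\omega|^{s'}),\qquad|\chi(\omega)|\le C/|\omega|.
\end{equation}

Now let $\omega>0$. Since $|x|^\alpha p_L$ is integrable, we may use Fubini's theorem and the identity $\int(\e^{iy\xi}-1)\,\mu(d\xi)=-\Gamma(1-\alpha)(-iy)^\alpha$ to get
\begin{align}
\calB\chi_L(\omega)&=\int_\R\e^{i\omega x}p_L(x)\,\E\!\int_0^\infty\left(\e^{i\omega\xi(\zeta-x)}-1\right)\mu(d\xi)\,dx\nonumber\\
&=-\Gamma(1-\alpha)\,\omega^\alpha\int_\R\e^{i\omega x}p_L(x)\overline{H(x)}\,dx
=-\frac{\Gamma(1-\alpha)\,\omega^\alpha}{\calN_\alpha}\int_\R\frac{\e^{i\omega x}\,dx}{(1-ix/L)H(x)}.
\end{align}
By (\ref{ReH}), the last integrand is analytic in the upper half-plane and is $O(|x|^{-1-\alpha})$ there. The integral vanishes by Cauchy's theorem. Letting $L\to\infty$ and using evenness, we conclude that $\calB\chi(\omega)=0$ for all $\omega\ne0$.

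\subsection{Convergence}

Fix $0<s<s'<2\alpha-1$. We use the Fourier norm $\|\phi\|=\sup_{\omega\ne0}|\phi(\omega)|/|\omega|^s$, which is familiar from kinetic theory \cite{Gabetta95}. The operator
\[
\widehat P\phi(\omega)=\E\left[\phi(\Phi(\tau)\omega)\,\e^{-\Sigma(\tau)^2\omega^2/2}\right]
\]
satisfies $\|\widehat P\phi\|\le M(s)\|\phi\|$ and fixes the characteristic function $\phi_\eps$ of $X_\eps$. For small $\eps$ we have $1-M(s)\ge c\he$ by Lemma~\ref{lem3}(b), and $\|\phi_\eps-\chi\|<\infty$ by (\ref{Xmom}) and (\ref{chi}). Therefore
\begin{equation}
\label{contr}
\|\phi_\eps-\chi\|\le C\,\he^{-1}\|\widehat P\chi-\chi\|.
\end{equation}
To estimate the right-hand side, write
\[
\left|\chi(\Phi\omega)\e^{-\Sigma^2\omega^2/2}-\chi(\omega)\right|\le|\chi(\Phi\omega)-\chi(\omega)|+C|\chi(\Phi\omega)|\min(1,\xi^2\omega^2).
\]
Choose $\xi_0>0$ such that $\Phi\ge1/2$ whenever $\xi\le\xi_0$. By (\ref{chi}), the first term is at most $C\xi\min(1,|\omega|^{s'})$ for $\xi\le\xi_0$, and at most $C\min(1,|\xi\omega|^{s'})$ otherwise. The second term has expectation at most $C\he|\omega|^\alpha$. For $|\omega|\ge1$ this improves to $C\he$, because $|\chi(\Phi\omega)|\le C/|\omega|$ when $\xi\le\xi_0$. Altogether,
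\[
\he^{-1}\left|\widehat P\chi(\omega)-\chi(\omega)\right|\le C\min(1,|\omega|^{s'}).
\]
After division by $|\omega|^s$, this is small near $0$ and near $\infty$, uniformly in $\eps$. On compact subsets of $\R\setminus\{0\}$, the same bounds and dominated convergence show that $\he^{-1}(\widehat P\chi-\chi)\to\calB\chi=0$ uniformly. The right-hand side of (\ref{contr}) therefore tends to zero, which completes the proof of Theorem~\ref{th4}.\qed

\section{Discussion}

We have shown that a slow--fast oscillator satisfying (H1)--(H3), reset to its equilibrium voltage, stops firing above a critical rate that tends to $m/2$ in the singular limit. The results agree with the averaged equation of Refs.~\onlinecite{Bressloff25,Swaby26} in that the slow variable stays close to equilibrium. However, the small remaining displacement triggers the spikes, and for $r<m$ it is governed by rare intervals of length about $m^{-1}\log(1/\eps)$. The threshold and the exponent $2\alpha-1$ both come from the second root of the integral (\ref{I}).

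The randomness of the reset times is essential. Periodic resetting with period $t$ makes the equilibrium linearly stable whenever $t<t_0$, and $t_0\sim m^{-1}\log(1/\eps)$. The rate needed for local stability thus tends to zero for a periodic protocol, but to $m/2$ for a Poisson protocol.

Some questions remain open. Theorem~\ref{th1} does not cover $r=r_c$, Theorem~\ref{th3} gives an exponent but no prefactor, and we have not determined the limit laws at $r=m/2$ and $r=m$. In the diffusive case we took $D\to0$ before $\eps\to0$. The scales $\eps$ and $\sqrt D$ of the two stationary laws coincide when $D$ is of order $\eps^2$, and it would be interesting to find the NESS in that joint limit.

\begin{thebibliography}{99}

\bibitem{Evans11} M. R. Evans and S. N. Majumdar, ``Diffusion with stochastic resetting,'' Phys. Rev. Lett. {\bf 106}, 160601 (2011).

\bibitem{Evans20} M. R. Evans, S. N. Majumdar and G. Schehr, ``Stochastic resetting and applications,'' J. Phys. A {\bf 53}, 193001 (2020).

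\bibitem{Bressloff25} P. C. Bressloff, ``Slow-fast systems with stochastic resetting,'' arXiv:2503.07585 (2025).

\bibitem{Swaby26} J. Swaby and P. C. Bressloff, ``Slow--fast dynamics of the McKean model with stochastic resetting and diffusion,'' arXiv:2609.31153 (2026).

\bibitem{McKean70} H. P. McKean, ``Nagumo's equation,'' Adv. Math. {\bf 4}, 209 (1970).

\bibitem{Baxendale88} P. H. Baxendale and D. W. Stroock, ``Large deviations and stochastic flows of diffeomorphisms,'' Probab. Theory Relat. Fields {\bf 80}, 169 (1988).

\bibitem{Benaim19} M. Bena\"im and E. Strickler, ``Random switching between vector fields having a common zero,'' Ann. Appl. Probab. {\bf 29}, 326 (2019).

\bibitem{Platt93} N. Platt, E. A. Spiegel and C. Tresser, ``On-off intermittency: A mechanism for bursting,'' Phys. Rev. Lett. {\bf 70}, 279 (1993).

\bibitem{Ashwin94} P. Ashwin, J. Buescu and I. Stewart, ``Bubbling of attractors and synchronisation of chaotic oscillators,'' Phys. Lett. A {\bf 193}, 126 (1994).

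\bibitem{Kesten73} H. Kesten, ``Random difference equations and renewal theory for products of random matrices,'' Acta Math. {\bf 131}, 207 (1973).

\bibitem{Goldie91} C. M. Goldie, ``Implicit renewal theory and tails of solutions of random equations,'' Ann. Appl. Probab. {\bf 1}, 126 (1991).

\bibitem{Manrubia99} S. C. Manrubia and D. H. Zanette, ``Stochastic multiplicative processes with reset events,'' Phys. Rev. E {\bf 59}, 4945 (1999).

\bibitem{Gueneau23} M. Gu\'eneau, S. N. Majumdar and G. Schehr, ``Active particle in a harmonic trap driven by a resetting noise: an approach via Kesten variables,'' arXiv:2306.09453.

\bibitem{Aron25} C. Aron and M. Kulkarni, ``Control of spatiotemporal chaos by stochastic resetting,'' arXiv:2412.21043.

\bibitem{Kemperman74} J. H. B. Kemperman, ``The oscillating random walk,'' Stochastic Process. Appl. {\bf 2}, 1 (1974).

\bibitem{Borovkov81} A. A. Borovkov, ``A limit distribution for an oscillating random walk,'' Theory Probab. Appl. {\bf 25}, 649 (1981).

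\bibitem{Vysotsky24} V. Vysotsky, ``Stationary switching random walks,'' arXiv:2403.04620.

\bibitem{Lamperti58} J. Lamperti, ``An occupation time theorem for a class of stochastic processes,'' Trans. Amer. Math. Soc. {\bf 88}, 380 (1958).

\bibitem{James08} L. F. James, A. Lijoi and I. Pr\"unster, ``Distributions of linear functionals of two parameter Poisson--Dirichlet random measures,'' Ann. Appl. Probab. {\bf 18}, 521 (2008).

\bibitem{Meyn09} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. (Cambridge University Press, 2009), Chaps.~15 and 17.

\bibitem{Hairer11} M. Hairer and J. C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI} (Birkh\"auser, 2011), p.~109.

\bibitem{Bertoin96} J. Bertoin, \emph{L\'evy Processes} (Cambridge University Press, 1996), Chap.~III.

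\bibitem{DLMF} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), \emph{NIST Handbook of Mathematical Functions} (Cambridge University Press, 2010).

\bibitem{Gabetta95} E. Gabetta, G. Toscani and B. Wennberg, ``Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation,'' J. Stat. Phys. {\bf 81}, 901 (1995).

\end{thebibliography}

\end{document}
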